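\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\one}{\mathbb{I}}

\title{The full vs.\ no information best choice game:\\ threshold equilibria for priority $p\le 2/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two companies compete for the best of $N$ offers. One sees the values of the offers. The other sees only whether an offer is the best so far, and receives a disputed offer with probability $p$. For $p\le1/2$ and a simplified payoff, Skarupski and Szajowski proposed a pure equilibrium in which the informed company keeps its one-person rule. We show that this proposal fails for $p<1/2$. For every $N$ and every $p\le2/3$ we obtain an equilibrium in which the informed company uses thresholds, both for the simplified payoff and for the exact zero-sum payoff. For the exact payoff, the uninformed company must randomize if $p<1/2$ and $N$ is large, and for $p\le1/2$ we find the asymptotics of the moment from which it stops with certainty. When the decisions are declared in turn, an equilibrium is given by a one-dimensional backward recursion. This holds for $p\le2/3$ if the uninformed company declares first, and for $p\le1/4$ and the exact payoff if the informed company does.
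\end{abstract}

\section{Introduction}

In the best choice problem one inspects $N$ objects in turn and tries to stop at the best of them. Its history is told by Ferguson \cite{Fer}. In one classical version the objects can only be compared. In another, solved by Gilbert and Mosteller \cite{GM}, their values are observed and have a known distribution. Stopping games go back to Dynkin \cite{Dyn}, and randomized strategies in them were studied by Yasuda \cite{Yas}. Skarupski and Szajowski \cite{SS} let the two classical observers play against each other. This paper corrects and extends their solution.

\subsection{Business motivation}

A large firm and a small buyer watch the same stream of offers. The firm can price each offer, while the buyer can only tell whether it beats the earlier ones. The buyer has a second source of information, however. Each offer that the firm declines is evidence that the market has been poor so far. The firm, for its part, gains when its rival is tied to a poor item. An equilibrium has to account for both effects.

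\subsection{Related game models}

Stopping games with random priority are studied in \cite{Sza}, and models with incomplete information about the priority in \cite{SzS}. The closest work is \cite{SS}. Its authors formulate a zero-sum problem, call it difficult, and replace it by a bimatrix game with simplified rewards. For $p\le1/2$ they conclude that the informed player keeps the Gilbert--Mosteller thresholds and that the other player shifts his time threshold. Their formal strategies describe simultaneous decisions, but in their analysis the uninformed player reacts to the decision of his opponent. We therefore consider simultaneous decisions and both orders of declaration.

Existence of a value under asymmetric information is treated in \cite{GG,DMP}. In the diffusion game of \cite{DEG} the informed player randomizes and the uninformed one does not; here the roles are reversed. Jacobovic \cite{Jac} explains why ordinary backward induction fails in such games. He constructs a pure equilibrium when the informed player has priority and always prefers stopping to being preempted. That condition does not hold here. Ramsey \cite{Ram} finds history dependence in a Stackelberg secretary game between two observers of ranks.

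\subsection{Mathematical formulation of the problem}

Let $N\ge2$, let $X_1,\dots,X_N$ be independent and uniform on $[0,1]$, and let $M_n=\max_{k\le n}X_k$. The $n$th object is a \emph{candidate} if $X_n=M_n$. Only candidates can be accepted. Player II observes the values. Player I observes which objects are candidates; this is the filtration used for his stopping times in \cite[Section 2.1]{SS}. Both see when an object is acquired, and both may randomize privately.

Until the first acquisition, the players choose simultaneously between S (stop) and F (go on) at every candidate. If both choose S, Player I gets the object with probability $p$. Throughout,
\[
m=N-n,\qquad \theta=1-2p .
\]
For a sequence of functions $F=(F_k)$, the expected value of $F$ at the candidate that follows a candidate $(n,x)$ is
\[
(TF)_n(x)=\sum_{k=n+1}^N x^{k-n-1}\int_x^1F_k(\xi)\,d\xi .
\]
Put $s_n(x)=x^m$ and $w=s-Ts$, and define $c$ by $c=T\max(s,c)$. Then
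\[
w_n=s_n(1-J_n),\qquad J_n(x)=\sum_{j=1}^m\frac{x^{-j}-1}{j}.
\]
Let $x_1>\dots>x_{N-1}$ be the roots of $J_n=1$, and let $x_N=0$. We use the following result of \cite{GM} (see also \cite{Boj}). A lone observer of the values who passes $(n,x)$ has optimal success probability $c_n(x)$, and $s_n(x)\ge c_n(x)$ if and only if $x\ge x_n$.

We study two payoffs.
\begin{itemize}
\item The \emph{simplified payoff} is the bimatrix of \cite[Section 2.2]{SS}. Let $u_n=\frac nN\big(1-\sum_{j=n}^{N-1}\frac1j\big)$. The game ends at the first acquisition, say at $(n,x)$. The players receive $(u_n,-w_n(x))$ if Player I acquires the object, and $(-u_n,w_n(x))$ if Player II does. Without an acquisition both receive $0$.
\item The \emph{exact payoff} is the zero-sum payoff of \cite[Section 1.3]{SS}, read for the best choice problem. After the first acquisition the other player continues alone, as he pleases. A player who holds the overall best object receives $1$ from his opponent.
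\end{itemize}

Proposition \ref{prop:false} shows that the equilibrium of \cite{SS} fails for $p<1/2$. Theorem \ref{thm:sim} replaces it, for both payoffs and all $p\le2/3$. Theorems \ref{thm:first} and \ref{thm:second} give the recursions for the two orders of declaration, in the ranges stated in the abstract. Theorems \ref{thm:limit} and \ref{thm:nopure} concern the simultaneous game with the exact payoff and a long horizon. Each result is stated after the argument that proves it.

\section{Solution of the game}

\subsection{The description of the rewards}

Let $d=w$ for the simplified payoff and $d=s-c$ for the exact one. If Player I acquires $(n,x)$, Player II obtains $-d_n(x)$. In both cases
\begin{equation}\label{eq:d}
d_n=w_n\ge0\ \text{ on }[x_n,1],\qquad d_n\le w_n<0\ \text{ on }[0,x_n).
\end{equation}
We often use the identities
\begin{align}
(TF)_n(x)&=x\,(TF)_{n+1}(x)+\int_x^1F_{n+1},\label{eq:step}\\
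\frac{(TF)_n(x)}{s_n(x)}&=\sum_{k=n+1}^Nx^{k-N-1}\int_x^1F_k .\label{eq:ratio}
\end{align}
If all $F_k$, $k>n$, are nonnegative on $(a,1]$, the ratio \eqref{eq:ratio} is nonincreasing there. It is strictly decreasing if they are positive and $n<N$. In particular $w_n/s_n$ and $d_n/s_n$ are strictly increasing for $n<N$.

Let $0<\lambda\le1$ and $n<N$. Since $w-\lambda Tw=s-T(s+\lambda w)$, the function $(w-\lambda Tw)_n/s_n$ is strictly increasing on $(x_{n+1},1]$. It is negative at $x_n$ and positive at $1$, so it has a unique zero $y_n(\lambda)\in(x_n,1)$. Put $y_N(\lambda)=0$. By \eqref{eq:step}, $(w-\lambda Tw)_n$ is negative at $y_{n+1}(\lambda)$. Hence $y_n(\lambda)$ is strictly decreasing in $n$.

\medskip\noindent\emph{Estimates for $w$.}
For $p>1/2$ Player II loses on average from a dispute over a good object. To control this loss put $r_n(x)=mx^{m-1}(1-x)$, with $r_N=0$, and
\[
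f_n=w_n\one_{[x_n,1]}-\tfrac13r_n\one_{[0,x_n)} .
\]
With $v=1/x-1$, Bernoulli's inequality gives $J_n\ge mv=r_n/s_n$, so $w\le s-r$. Also $\int_x^1(s-r)_n=x^m(1-x)$, which yields $T(s-r)=r$. Next,
\[
\frac{w_n+r_n/3}{s_n}=1-\sum_{j=1}^m\Big(\frac{(1+v)^j-1}{j}-\frac v3\Big),
\]
and every summand is nonnegative, strictly increasing in $v$, and unbounded. Thus $\{w_n+r_n/3\ge0\}$ is an interval $[a_n,1]$, with $a_1>\dots>a_N=0$ and $a_n\le x_n$. (For $n<N$ the point $0$ is excluded because $w_n(0)=-1/m$.) On this interval $s_n-r_n\ge w_n\ge-r_n/3$, so $r_n/3\le s_n/2$.

We claim that $\int_x^1f_n\ge0$ for all $x$. This is trivial for $m=0$. For $m\ge1$ the function $f_n$ changes sign once, so it is enough to take $x=0$. We have $f_n+r_n/3\ge0$ everywhere, and $w\ge2s-1$ because $s+Ts\le1$. Put $\sigma=x^m$. Where $\sigma\ge1/2$,
\[
f_n=w_n\ge2\sigma-1,\qquad r_n\ge-\sigma\ln\sigma,\qquad (m+1)\,dx=\Big(1+\frac1m\Big)x\,\frac{d\sigma}{\sigma}\ge\frac{d\sigma}{\sigma}.
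\]
The last inequality follows from $(1+1/m)^m\ge2$. Therefore
\[
(m+1)\int_0^1\Big(f_n+\frac{r_n}3\Big)\ge\int_{1/2}^1\Big(2-\frac1\sigma-\frac{\ln\sigma}3\Big)d\sigma=\frac76(1-\ln2)>\frac13 .
\]
Since $(m+1)\int_0^1r_n=1$, the claim follows. We have proved the following lemma.

\begin{lemma}\label{lem:est}
For all $n$ and $x$:
\begin{enumerate}
\item[(i)] $w\le s-r$, $\int_x^1(s-r)_n\ge0$ and $T(s-r)=r$;
\item[(ii)] $\int_x^1f_n\ge0$;
\item[(iii)] $w_n<-r_n/3$ on $[0,a_n)$, and $w_n\ge f_n\ge-s_n/2$ on $[a_n,1]$.
\end{enumerate}
\end{lemma}

\noindent\emph{Player I left alone.}
Suppose that Player II acquires $(n,x)$ with $x\ge a_n$. Tell Player I the values $X_1,\dots,X_n$ and all later relative ranks. At a candidate $k>n$ he knows the number $j\ge1$ of observations that have exceeded $x$. Given his information, $X_k$ is distributed as the maximum of $j$ independent uniform variables on $(x,1)$. This law has a nondecreasing density, so it is a mixture of uniform laws on intervals $(a,1)$ with $a\ge x\ge a_k$.

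By Lemma \ref{lem:est}(ii) and (iii), $\int_a^1w_k\ge0$ for these $a$. Hence $(s-Ts)_k(X_k)$ has a nonnegative conditional mean. So his conditional success probabilities at the successive candidates, set to $0$ after the last one, form a supermartingale. This is the monotone case of \cite{CRS}, and optional stopping gives the next lemma.

\begin{lemma}\label{lem:next}
If Player II acquires $(n,x)$ with $x\ge a_n$, it is optimal for Player I to take the next candidate. This remains true if he observes all relative ranks.
\end{lemma}

In the \emph{reduced game} for the exact payoff, Player I takes the next candidate when left alone, and Player II uses the thresholds $x_k$ when left alone. By Lemma \ref{lem:next}, an equilibrium of the reduced game in which Player II never stops below $a_n$ is a saddle point of the exact game. All the equilibria below have this property, so we work with the reduced game.

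For both payoffs, Player II now gets $w_n(x)$ if he acquires $(n,x)$ and $-d_n(x)$ if his opponent does. Let $\alpha_n(x)$ be the \emph{loss} of Player I when he acquires $(n,x)$, and $\beta_n(x)$ his loss when Player II does. Thus $(\alpha,\beta)=(-u,u)$ for the simplified payoff, and $(\alpha,\beta)=(-d,w)$ for the exact one.

\subsection{Equilibrium states}\label{sec:sim}

Let $p<1/2$, and suppose that Player I lets the first object pass whenever Player II does. Consider Player II at $(1,x)$ with $x\ge x_1$. By choosing S he gets at most $w_1(x)$. By choosing F, and then S at the next candidate, he gets at least $\theta(Tw)_1(x)$, whatever Player I does later. For $x_1<x<y_1(\theta)$ the second amount is strictly larger.

\begin{proposition}\label{prop:false}
Let $p<1/2$. The thresholds $x_n$ are not a best reply to any strategy of Player I that lets the first object pass whenever Player II does. This holds for both payoffs, whether or not Player I can react to the decisions of Player II.
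\end{proposition}

The strategy proposed for Player I in \cite{SS} is of this kind as soon as its time thresholds exceed $1$, as they do in all the examples there. So the lemma of \cite{SS} on the pair (F,S) is false. We now construct an equilibrium, assuming $0\le p\le2/3$.

A \emph{history} $h$ is the list of the candidate times up to the current candidate. We write $n$ for its last entry, and $hk$ for its extension by $k>n$. A strategy of Player I is a family $q=(q_h)$ of probabilities of S. For families indexed by histories, $(TF)_h$ is defined as before, with $F_{hk}$ in place of $F_k$.

\medskip\noindent\emph{The reply of Player II.}
Against the choice S, Player II compares $-d$ with $(1-p)w-pd$. By \eqref{eq:d} he should dispute the object when $x\ge x_n$, and he obtains
\[
g_n=\theta w_n\one_{[x_n,1]}-d_n\one_{[0,x_n)} .
\]
Since $\theta\ge-1/3$, we have $g\ge-w/3\ge-(s-r)/3$. Consider any bounded families $V$ and $C=TV$ such that
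\begin{equation}\label{eq:lower}
V_h\ge q_hg_n+(1-q_h)\big(w_n\one_{[x_n,1]}+C_h\one_{[0,x_n)}\big)\quad\text{for all }h .
\end{equation}
We show by backward induction that $C_h\ge-r_n/3$. For $n=N$ both sides vanish. If the bound holds at every $hk$, then $V_{hk}\ge q_{hk}g_k+(1-q_{hk})f_k$. By Lemma \ref{lem:est}(i) and (ii), $\int_x^1V_{hk}\ge-\frac13\int_x^1(s-r)_k$. Hence $C_h\ge-\frac13T(s-r)_n=-r_n/3$.

The same lower bound for $V_{hk}$ shows that $s_k+V_{hk}\ge s_k/2$ on $[a_k,1]$. Since $w-C=s-T(s+V)$, Lemma \ref{lem:est}(iii) and \eqref{eq:ratio} give the following.

\begin{lemma}\label{lem:cross}
Let $p\le2/3$ and $C=TV$, and assume \eqref{eq:lower}. For $n<N$ we have $w_n<C_h$ on $[0,a_n)$, and $(w_n-C_h)/s_n$ increases strictly to $1$ on $[a_n,1]$.
\end{lemma}

Against $q$, the optimal payoff of Player II satisfies $V=\max(V^S,V^F)$ and $C=TV$, where
\[
V^S_h=(1-pq_h)w_n-pq_hd_n,\qquad V^F_h=-q_hd_n+(1-q_h)C_h .
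\]
The right side of \eqref{eq:lower} equals $V_h^S$ on $[x_n,1]$ and $V_h^F$ below $x_n$, so Lemma \ref{lem:cross} applies. Moreover
\[
V_h^S-V_h^F=q_h(1-p)(w_n+d_n)+(1-q_h)(w_n-C_h).
\]
For $n=N$ this is positive, and we put $b_h=0$. For $n<N$ it is continuous, negative on $[0,a_n)$ and positive at $1$. After division by $s_n$ it is strictly increasing on $[a_n,1]$. So it changes sign at its only zero $b_h\in[a_n,1)$:
\begin{equation}\label{eq:thr}
q_h(1-p)(w_n+d_n)(b_h)+(1-q_h)(w_n-C_h)(b_h)=0 .
\end{equation}
If $p\le1/2$, then $g\ge0$, and \eqref{eq:lower} gives $V,C\ge0$ by induction. Hence $b_h\ge x_n$. Also $V_{hk}\ge\theta w_k$ on $[x_k,1]$, so $C_h\ge\theta(Tw)_n$ on $[x_n,1]$, with equality if all $q_{hk}=1$. This proves the next lemma.

\begin{lemma}\label{lem:reply}
Let $p\le2/3$. Against $q$, Player II strictly prefers S at $h$ if $X_n>b_h$, and F if $X_n<b_h$. If $q_h=1$, then $b_h=x_n$. If $p\le1/2$, then $b_h\ge x_n$. If $p<1/2$ and $q_h=0$, then $b_h\ge y_n(\theta)$, with equality if $q_{hk}=1$ for all $k$.
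\end{lemma}

\noindent\emph{The reply of Player I.}
Fix thresholds $b=(b_h)$. Let $\mu_h(x)\,dx$ be the probability that $h$ occurs, that its earlier candidates lie below their thresholds, and that $X_n\in dx$. Then
\[
\mu_{(1)}=1,\qquad \mu_{hk}(\xi)=\int_0^{\xi\wedge b_h}\mu_h(x)\,x^{k-n-1}dx .
\]
The losses of Player I from S and from F at $h$, weighted by this measure, are
\begin{align*}
L_h^S&=\int_0^{b_h}\mu_h\alpha_n+\int_{b_h}^1\mu_h\big(p\alpha_n+(1-p)\beta_n\big),\\
L_h^F&=\int_{b_h}^1\mu_h\beta_n+\sum_{k>n}\min\big(L^S_{hk},L^F_{hk}\big).
\end{align*}
By backward induction on the finite tree of histories, $q$ is a best reply if, for all $h$,
\begin{equation}\label{eq:opt}
q_h=1\ \text{ when }L^S_h<L^F_h,\qquad q_h=0\ \text{ when }L^S_h>L^F_h .
\end{equation}

It remains to solve \eqref{eq:thr} and \eqref{eq:opt} together. The function $V_h^S-V_h^F$ is jointly continuous in $(q,x)$. For $n<N$ it has a unique zero in $[0,1]$, so $b_h$ is continuous in $q$. Hence so are $L^S_h$ and $L^F_h$. Replace each $q_h$ by the point of $[0,1]$ nearest to $q_h+L^F_h-L^S_h$. This is a continuous map of a cube into itself. By Brouwer's theorem it has a fixed point, and every fixed point satisfies \eqref{eq:opt}.

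\begin{theorem}\label{thm:sim}
Let $N\ge2$ and $0\le p\le2/3$. For each of the two payoffs, the system \eqref{eq:thr}--\eqref{eq:opt} has a solution $(q,b)$. Every solution is a Nash equilibrium of the simultaneous game: at $h$, Player I stops with probability $q_h$, and Player II stops if and only if $X_n\ge b_h$. For the exact payoff it is a saddle point.
\end{theorem}

\subsection{Equilibrium states when Player I declares first}\label{sec:first}

The system above has an unknown for each history. It collapses when the thresholds depend only on time and decrease. Let $1=b_0\ge b_1\ge\dots\ge b_N$. If $j$ is the last candidate time up to $n$, then all candidates so far lie below their thresholds exactly when $M_n\le b_j$. The order statistics are independent of the relative ranks. So, given any relative ranks up to time $n$ for which $n$ is a candidate,
\begin{equation}\label{eq:belief}
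\Prob(M_{n-1}\le b,\ X_n\in dx\mid\text{ranks})=n(x\wedge b)^{n-1}dx .
\end{equation}

Now let Player II hear the decision of Player I before making his own, and let $p\le2/3$. He will use the threshold $x_n$ after S and the threshold $b_n$ after F. Let $U_n(b)$ be the least expected loss of Player I after time $n$ on the event $\{M_n\le b\}$, given the ranks. The $n$th object is a candidate with probability $1/n$. Hence $U_N=0$ and, for $b\ge b_n$,
\begin{align*}
L_n^S(b)&=n\int_0^{x_n}(x\wedge b)^{n-1}\alpha_n+n\int_{x_n}^1(x\wedge b)^{n-1}\big(p\alpha_n+(1-p)\beta_n\big),\\
L_n^F(b)&=n\int_{b_n}^1(x\wedge b)^{n-1}\beta_n+U_n(b_n),\\
U_{n-1}(b)&=\tfrac{n-1}nU_n(b)+\tfrac1n\min\big(L_n^S(b),L_n^F(b)\big).
\end{align*}
These functions involve only $b_n,\dots,b_N$. Let $Q_n(b)$ be the set of $q\in[0,1]$ that minimize $qL^S_n(b)+(1-q)L_n^F(b)$. Put
\[
W_n\big(b,(q_k)_{k>n}\big)=w_n(b)-\sum_{k>n}b^{k-n-1}\int_b^1\big(q_kg_k+(1-q_k)w_k\big).
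\]
Start from $b_N=0$. For $n=N-1,\dots,1$ choose $b_n$ and $(q_{n,k})_{k>n}$ with
\begin{equation}\label{eq:rec1}
b_n\in[b_{n+1},1],\qquad q_{n,k}\in Q_k(b_n),\qquad W_n\big(b_n,(q_{n,k})_{k>n}\big)=0 .
\end{equation}
Finally choose $q_{0,1}\in Q_1(1)$. Player I stops at a candidate $k$ with probability $q_{n,k}$, where $n$ is the previous candidate time. By construction this is a best reply to the thresholds.

We prove by backward induction that \eqref{eq:rec1} can be solved, that $b_n\ge a_n$, and that $b_n$ is the optimal threshold of Player II after F. The last two assertions are clear for $n=N$.

For $b\in[b_{n+1},1]$ let $\mathcal W(b)$ be the set of values of $W_n(b,\cdot)$ over all choices $q_k\in Q_k(b)$. It is a compact interval, and the map $\mathcal W$ has a closed graph. Clearly $\mathcal W(1)=\{1\}$. At $b=b_{n+1}$ take $q_k=q_{n+1,k}$ for $k>n+1$, and any $q\in Q_{n+1}(b)$. By \eqref{eq:step},
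\[
W_n=b\,W_{n+1}-\int_b^1\big(s+qg+(1-q)w\big)_{n+1}<0 .
\]
Indeed, the first term is zero, and the integrand is at least $s_{n+1}/2$ on $[a_{n+1},1]$. The set of $b$ where $\mathcal W(b)$ meets $(-\infty,0]$ and the set where it meets $[0,\infty)$ are thus closed and nonempty. They cover $[b_{n+1},1]$, so they intersect. A common point solves \eqref{eq:rec1}.

Against the resulting strategy, Player II has $V_h=q_hg_n+(1-q_h)\max(w_n,C_n)$, where
\[
C_n(x)=\sum_{k>n}x^{k-n-1}\int_x^1\big(q_{n,k}g_k+(1-q_{n,k})\max(w_k,C_k)\big).
\]
This satisfies \eqref{eq:lower}. By Lemma \ref{lem:cross}, $w_n-C_n$ changes sign at its only zero, which lies in $[a_n,1)$. By the induction hypothesis, $\max(w_k,C_k)=w_k$ on $[b_n,1]$ for all $k>n$. So \eqref{eq:rec1} says that this zero is $b_n$, and the induction is complete.

\begin{theorem}\label{thm:first}
Let $N\ge2$ and $0\le p\le2/3$, and let Player I declare first. For each of the two payoffs, the recursion \eqref{eq:rec1} can be solved and yields a Nash equilibrium. The decision of Player I depends only on the last two candidate times. Player II uses the threshold $x_n$ after S and $b_n$ after F. For the exact payoff, the value to Player II is $U_0(1)$. The same strategies form an equilibrium if Player I observes all relative ranks.
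\end{theorem}

\subsection{Equilibrium states when Player II declares first}

Now Player I hears the decision of Player II, as in the analysis of \cite{SS}. We take the exact payoff and $0\le p\le1/4$, and write $y_n=y_n(1)$. Player II will use nonincreasing thresholds $b_n\in[x_n,y_n]$. Player I will answer S by S, and will answer F by S with probability $q_n$.

Against such thresholds it is optimal to answer S by S, since $\theta w_n\le w_n$ on $[x_n,1]$. Put $H_n(b)=n\int_0^bx^{n-1}d_n$. After F, Player I loses $-H_n(b_n)$ by stopping and $U_n(b_n)$ by going on. By \eqref{eq:belief}, we now have $U_N=0$ and, for $b\ge b_n$,
\[
U_{n-1}(b)=\tfrac{n-1}nU_n(b)+\theta\int_{b_n}^1(x\wedge b)^{n-1}w_n+\tfrac1n\min\big(-H_n(b_n),U_n(b_n)\big).
\]
Induction and \eqref{eq:step} give $U_n'(b)=n\theta b^{n-1}(Tw)_n(b)$ for $b\ge b_{n+1}$. Hence $\Phi_n=H_n+U_n$ is strictly increasing on $[x_n\vee b_{n+1},1]$.

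Start from $b_N=0$ and $q_N=1$. For $n=N-1,\dots,1$ put
\begin{equation}\label{eq:rec2}
b_n=\operatorname*{arg\,min}_{x_n\vee b_{n+1}\le b\le y_n}|\Phi_n(b)|,\qquad
q_n=\frac{\theta\,(Tw-w)_n(b_n)}{(w+\theta Tw)_n(b_n)} .
\end{equation}
The interval is nonempty because $b_{n+1}\le y_{n+1}<y_n$. We have $q_n=1$ if $b_n=x_n$, $q_n=0$ if $b_n=y_n$, and $0<q_n<1$ otherwise.

\medskip\noindent\emph{Optimality for Player I.}
We need $\Phi_n(b_n)\ge0$ when $b_n<y_n$, and $\Phi_n(b_n)\le0$ when $b_n>x_n$. The first is immediate from \eqref{eq:rec2}. So is the second, unless $b_n=b_{n+1}>x_n$. In that case put $b=b_{n+1}$. By backward induction $\Phi_{n+1}(b)\le0$, and so
\[
U_n(b)=U_{n+1}(b)+\theta b^n\int_b^1w_{n+1}.
\]
For $x\le b$, \eqref{eq:step} gives $c_n(x)\ge xc_{n+1}(x)+\int_x^bc_{n+1}+\int_b^1s_{n+1}$. Therefore
\[
\E[c_n(M_n);M_n\le b]\ge\E[c_{n+1}(M_{n+1});M_{n+1}\le b]+b^n\int_b^1s_{n+1}.
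\]
Since $H_n(b)=\frac nNb^N-\E[c_n(M_n);M_n\le b]$, we obtain, as required,
\[
\Phi_n(b)\le\Phi_{n+1}(b)-\frac{b^N}N-b^n\int_b^1(s-\theta w)_{n+1}<0 .
\]

\noindent\emph{Player II does not bluff.}
His payoffs from S and F are now
\[
V^S_n=(1-p)w_n-pd_n,\qquad V^F_n=-q_nd_n+(1-q_n)C_n,
\]
with $V=\max(V^S,V^F)$ and $C=TV$. He might claim a poor object in the hope that Player I wins the dispute. To rule this out, we show by backward induction that $C_n\ge c_n/4$.

Assume this for all $k>n$. Then $V_k\ge\theta w_k\ge w_k/2$ on $[x_k,1]$, and $V_k\ge\min(c_k-s_k,c_k/4)$ on $[0,x_k)$. In particular $V_k\ge0$. Since $c_k\ge s_kJ_k$,
\[
4V_k-\max(s_k,c_k)\ge s_k\,\psi(J_k),\qquad
\psi(J)=\begin{cases}1-2J,&J\le1,\\ \min(3J-4,0),&J>1.\end{cases}
\]
It suffices to prove that $\int_x^1s_k\psi(J_k)\ge0$ for all $x$. This is clear for $k=N$. For $k<N$ change the variable to $J=J_k(\xi)$:
\[
\int_x^1s_k\psi(J_k)=\int_0^{J_k(x)}\frac{\psi(J)}{1+J}\,\rho(J)\,dJ,\qquad \rho=\frac{(s+Ts)_k(\xi)}{|J_k'(\xi)|}.
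\]
The numerator of $\rho$ equals $\E[1/\max(K,1)]$, where $K$ is binomial with parameters $N-k$ and $1-\xi$. So it is nondecreasing in $\xi$. The denominator $\sum_{j=1}^{N-k}\xi^{-j-1}$ decreases in $\xi$. Thus $\rho$ is positive and nonincreasing in $J$.

The function $\psi$ is positive on $[0,1/2)$ and nonpositive afterwards, and
\[
\int_0^\infty\frac{\psi(J)}{1+J}\,dJ=3\ln2-1-7\ln\frac76>0,
\]
because $8(6/7)^7>2.719>e$. So all integrals of $\psi(J)/(1+J)$ over intervals $[0,a]$ are nonnegative. They stay nonnegative with the nonincreasing weight $\rho$, which completes the induction. Consequently, on $[0,x_n)$,
\[
V_n^S<p(c_n-s_n)\le\min(c_n-s_n,c_n/4)\le V_n^F .
\]

\noindent\emph{Optimality of the thresholds.}
At time $N$ the choice S is optimal. Let $n<N$, and assume that $b_k$ is optimal for all $k>n$. On $[x_n,1]$ we have $V_n^S-V_n^F=(\theta+q_n)w_n-(1-q_n)C_n$. By \eqref{eq:ratio}, this is strictly increasing after division by $s_n$. Since $b_n\ge b_k$, we have $C_n(b_n)=\theta(Tw)_n(b_n)$. The formula for $q_n$ then says that $V^S_n(b_n)=V^F_n(b_n)$. So $b_n$ is optimal.

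When $p=0$, the decision of Player I matters only if Player II chooses F. He can then use $q_n$ without hearing his opponent.

\begin{theorem}\label{thm:second}
Let $N\ge2$ and $0\le p\le1/4$, and let Player II declare first. For the exact payoff, the recursion \eqref{eq:rec2} yields a saddle point, and the value to Player II is $U_0(1)$. For $p=0$ the pair $(q_n),(b_n)$ is also a saddle point of the simultaneous game. Both assertions remain true if Player I observes all relative ranks.
\end{theorem}

\section{Numerical example and long horizons}

In this section the decisions are simultaneous and the payoff is exact. Decimal values are rounded and are not used in the proofs.

\subsection{Value of the game}

Let $N=3$ and $p=0$. In \eqref{eq:rec2} we find $\Phi_2(b)=\frac23b^3$, so $b_2=1/2$ and $q_2=1$. Next,
\[
w_1(x)=\tfrac52x^2-x-\tfrac12,\qquad (Tw)_1(x)=2x(1-x),\qquad 24\,\Phi_1(b)=4b^3+12b^2-12b+1 .
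\]
The cubic has the root $b_1\approx0.7135$, which lies between $x_1\approx0.6899$ and $y_1(1)\approx0.8047$. Player I claims the first object with probability $q_1\approx0.747$. The value to Player II is approximately $0.492$.

\subsection{The threshold of Player I}

Let $p\le1/2$, and let Player II use thresholds $b_h\ge x_n$. We have $g=\theta w^++(c-s)^+$ and $T(c-s)^+=c-Ts$. Hence
\[
\phi:=d+Tg=w+\theta\,T(w^+)=s-T(s-\theta w^+).
\]
At $h$, compare the choice S with the plan ``F now, S at the next candidate''. Since $g$ is the most that Player II can get against S, the loss from this plan minus the loss from S is at most
\begin{equation}\label{eq:Delta}
\Delta_h=\int_0^{b_h}\mu_h\phi_n+2p\int_{b_h}^1\mu_hw_n .
\end{equation}
Equality holds if $b_{hk}=x_k$ for all $k$. For $x_n\le b\le b'\le1$ put
\[
\Gamma_n(b,b')=\int_0^bx^{n-1}\phi_n+2p\int_b^1(x\wedge b')^{n-1}w_n .
\]
It is nondecreasing in both arguments, because $\phi_n\ge w_n\ge2pw_n\ge0$ on $[x_n,1]$.

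Let $\pi_h=n\Prob(h)>0$. If all earlier thresholds along $h$ are at least $b$, then \eqref{eq:belief} gives $\mu_h(x)\ge\pi_h(x\wedge b)^{n-1}$. Equality holds for $x\le b$, and for all $x$ if the last of these thresholds equals $b$. Therefore:
\begin{enumerate}
\item[(A)] if $b_h$ and all earlier thresholds are at least $b\ge x_n$, then $\Delta_h\ge\pi_h\Gamma_n(b,b)$;
\item[(B)] if $b_h=x_n$ and the preceding threshold $b'$ is the least of the earlier ones, then $\Delta_h=\pi_h\Gamma_n(x_n,b')$. For $n=1$ take $b'=1$.
\end{enumerate}

\noindent\emph{Scaling.}
We use the variable $z=m(1-x)$, familiar from the planar Poisson form of the one-person problem \cite{Gne}. If $|F|\le1$, then $|(TF)_n|\le1$, and $(TF)_n$ is Lipschitz with constant $2m$. Suppose also that $F_n$ depends on $(n,N)$ only through $m$, and that $F_n(1-z/m)\to\bar F(z)$ locally uniformly as $m\to\infty$, with $\bar F$ continuous. The sum defining $T$ is then a Riemann sum, and locally uniformly
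\[
(TF)_n(1-z/m)\longrightarrow\bar T\bar F(z)=\int_0^z\frac{e^{a-z}}{a}\int_0^a\bar F(\xi)\,d\xi\,da .
\]
In this way we get the limits $\bar s=e^{-z}$, $\bar w=\bar s-\bar T\bar s$ and $\bar\phi=\bar s-\bar T(\bar s-\theta\bar w^+)$. Also $m(1-x_n)\to\zeta$, where $\zeta\approx0.80435$ is the zero of $\bar w$. For $\kappa>0$ and $0\le z'\le z\le\zeta$ put
\[
G_\kappa(z,z')=\int_z^\infty e^{-\kappa a}\bar\phi(a)\,da+2p\int_0^ze^{-\kappa(a\vee z')}\bar w(a)\,da .
\]
Let $N\to\infty$ with $n<N$ and $n/N\to t$. If $0<t<1$, then $m\Gamma_n$ tends to $G_{t/(1-t)}$ in the scaled arguments. This follows by dominated convergence, as $|\phi|\le1$ and $x^{n-1}\le e^{-(n-1)z/m}$.

If $t=0$, we use $2pw\le s$ and $m\int_0^1s_n\le1$ to get
\[
m\Gamma_n(x_n,1)\le1-m\int_0^{x_n}x^{n-1}\,T(s-\theta w^+)_n .
\]
The function $\bar T(\bar s-\theta\bar w^+)(z)$ is bounded below by a positive multiple of $1/z$ for large $z$. By Fatou's lemma the right side tends to $-\infty$.

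If $t=1$, we use explicit bounds. For $k\ge n$ we have $w_k\ge2s_k-1\ge1-2m(1-x)$, so $\int_{x_n}^1w_k\ge1/(4m)$. From $w\le s-r$ we get $x_n\ge m/(m+1)$, and hence $(Tw)_n(x_n)\ge1/(4e)$. The function $\phi_n$ is Lipschitz with constant $3m$, and $\phi_n(x_n)=\theta(Tw)_n(x_n)$. So, for $n\ge m$,
\[
nx_n^{-n}\,\Gamma_n(x_n,x_n)\ge\frac{\theta}{4e}-\frac{3m}n+\frac{2pn}{4m}\ge\frac1{4e}-\frac{3m}n .
\]
We collect the three cases.

\begin{lemma}\label{lem:scale}
Fix $p\le1/2$, and let $N\to\infty$ with $n<N$ and $n/N\to t$.
\begin{enumerate}
\item[(i)] If $t=0$, then eventually $\Gamma_n(x_n,1)<0$.
\item[(ii)] If $t=1$, then eventually $\Gamma_n(x_n,x_n)>0$.
\item[(iii)] If $0<t<1$, $m(1-b)\to z$ and $m(1-b')\to z'$, then $m\Gamma_n(b,b')\to G_{t/(1-t)}(z,z')$.
\end{enumerate}
\end{lemma}

\noindent\emph{The moment of certain stopping.}
For each $N$ take any solution of \eqref{eq:thr}--\eqref{eq:opt}. Let $\tilde n$ be the least $j\ge1$ such that $q_h=1$ for all histories with $j\le n<N$. If $h$ ends at $n\ge\tilde n-1$, then $b_{hk}=x_k$ and $L^S_{hk}\le L^F_{hk}$ for all $k$, including $k=N$. Hence $L_h^F-L_h^S=\Delta_h$.

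If $\tilde n>1$, some history ending at $\tilde n-1$ has $q_h<1$, so $\Delta_h\le0$. If $\tilde n\le N-2$, a history ending with $\tilde n,\tilde n+1$ has $q_h=1$, so $\Delta_h\ge0$. By (A) and (B) these give, respectively,
\[
\Gamma_{\tilde n-1}(x_{\tilde n-1},x_{\tilde n-1})\le0,\qquad \Gamma_{\tilde n+1}(x_{\tilde n+1},x_{\tilde n})\ge0 .
\]
By Lemma \ref{lem:scale}, every limit point $t$ of $\tilde n/N$ lies in $(0,1)$, and $\kappa=t/(1-t)$ satisfies $G_\kappa(\zeta,\zeta)=0$.

This equation has only one root. Indeed, $e^z\bar\phi(z)$ decreases strictly to $-\infty$ and is nonnegative at $\zeta$. So $\bar\phi$ changes sign at a single point $z_0\ge\zeta$, and $e^{\kappa z_0}G_\kappa(\zeta,\zeta)$ is strictly increasing in $\kappa$.

To make the equation explicit, put
\[
\omega=\int_0^\zeta\bar w\approx0.3323,\qquad \nu=\bar T\bar w(\zeta)\approx0.3514,\qquad E_1(a)=\int_a^\infty\frac{e^{-z}}z\,dz .
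\]
Then $\bar\phi(\zeta)=\theta\nu$, and $\bar\phi'=-\bar\phi-(1-e^{-z}-\theta\omega)/z$ for $z\ge\zeta$. Integration by parts turns $G_\kappa(\zeta,\zeta)=0$ into
\begin{equation}\label{eq:kappa}
(1-\theta\omega)E_1(\kappa\zeta)-E_1\big((1+\kappa)\zeta\big)=e^{-\kappa\zeta}\big(\theta\nu+2p(1+\kappa)\omega\big).
\end{equation}

\begin{theorem}\label{thm:limit}
Fix $0\le p\le1/2$ and take the exact payoff. For any choice of the saddle points in Theorem \ref{thm:sim},
\[
\lim_{N\to\infty}\frac{\tilde n}N=t(p)=\frac{\kappa}{1+\kappa},
\]
where $\kappa$ is the unique positive root of \eqref{eq:kappa}.
\end{theorem}

Numerically, $t(0)\approx0.42$ and $t(1/2)\approx0.44$.

\medskip\noindent\emph{Randomization is necessary.}
Let $p<1/2$, and suppose that Player I has a nonrandomized optimal strategy. Let $q_h\in\{0,1\}$ be its decisions before the first acquisition. The best reply to $q$ in the reduced game stops only above $x_n$. Against this reply, by Lemma \ref{lem:next}, no continuation serves Player I better than taking the next candidate. Hence $q$ is optimal in the reduced game. We may put $q_h=1$ for $n=N$, as this never increases the payoff of Player II.

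Let $b$ be the optimal thresholds from Theorem \ref{thm:sim}. The game is zero-sum, so $(q,b)$ is a saddle point too. Call $h$ \emph{reached} if $q$ vanishes at all its earlier candidates. Since $\mu_h>0$ on $(0,1]$, the threshold $b_h$ at each reached history must be the one that Lemma \ref{lem:reply} assigns to $q$.

Among the reached histories with $q_h=0$, choose one with the largest last entry $n$. If there is none, let $n=0$, let $h$ be empty, and put $y_0(\theta)=1$. Write $y=y_n(\theta)$. All extensions $hk$ are reached and have $q_{hk}=1$. By Lemma \ref{lem:reply}, $b_{hk}=x_k$. If $n\ge1$, then also $b_h=y$, and all earlier thresholds along $h$ are at least $y$.

Player I gains neither by stopping at $h$, nor by passing at its extension by $n+1$ and stopping at the next candidate. So \eqref{eq:Delta}, (A) and (B) give
\[
\Gamma_n(y,y)\le0\quad(\text{if }n\ge1),\qquad \Gamma_{n+1}(x_{n+1},y)\ge0 .
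\]
Suppose this happens for infinitely many $N$, and pass to a subsequence with $n/N\to t$. Lemma \ref{lem:scale} and the monotonicity of $\Gamma$ exclude $t=0$ and $t=1$. Along a further subsequence, $m(1-y)\to\eta\le\zeta$ with $\bar w(\eta)=\theta\bar T\bar w(\eta)$. Since $\bar w(\zeta)=0<\theta\nu$, we have $\eta<\zeta$. With $\kappa=t/(1-t)$, Lemma \ref{lem:scale}(iii) yields $G_\kappa(\eta,\eta)\le0\le G_\kappa(\zeta,\eta)$. This is impossible, because
\[
G_\kappa(\eta,\eta)-G_\kappa(\zeta,\eta)=\theta\int_\eta^\zeta e^{-\kappa z}\big(\bar w+\bar T\bar w\big)(z)\,dz>0 .
\]

\begin{theorem}\label{thm:nopure}
For every $0\le p<1/2$ there is $N_0$ with the following property. For $N\ge N_0$, in the simultaneous game with the exact payoff, Player I has no nonrandomized optimal strategy based on the candidate times. In particular, this game has no saddle point in pure stopping times.
\end{theorem}

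\section{Conclusion}

For $p\le2/3$ the game has an equilibrium in which the informed player uses thresholds, under both the simplified and the exact payoff. Competition does change his rule. For $p<1/2$, by \eqref{eq:thr}, his threshold before time $N$ exceeds the one-person threshold whenever his opponent may pass. Under the exact payoff, with $p<1/2$ and a long horizon, it is the uninformed player who has to randomize.

Some cases remain open. We have no threshold description for $p>2/3$, nor for $p>1/4$ when Player II declares first and bluffing may pay. For simultaneous decisions and $p>0$, Theorem \ref{thm:sim} gives a finite system rather than a one-dimensional recursion, and it assumes that Player I observes only the candidate times. We have also not decided whether a pure saddle point exists for $p=1/2$.

\end{document}
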